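# Attainable convergence curves in inverse optimization of countably infinite linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghate proposed solving an inverse countably infinite linear program through finite truncations, and proved that their optimal values converge. We determine exactly which sequences of values can occur in staircase programs, given a bound on the loss in each stage and the fraction of a truncated solution that can be extended. This yields the exact worst-case error at every horizon. When the loss bounds are positive, one coordinate of the optimal solutions can follow any prescribed sequence in $[0,1]$. For Ghate's inverse non-stationary Markov decision processes with discount factor at least $1/2$, we characterize the value sequences up to a factor of two in the total weight of each period. Under general interval bounds on the costs, convergence can be arbitrarily slow at every discount factor.

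Keywords: infinite-dimensional optimization; inverse optimization; lower bounds; non-stationary Markov decision processes

## 1 Introduction

A countably infinite linear program (CILP) has countably many variables and constraints. Such programs model planning over an unbounded horizon, a leading example being the non-stationary Markov decision process (MDP) [5]. In inverse optimization, one observes a feasible solution and seeks the smallest change in costs under which it becomes optimal. Ahuja and Orlin [1] reduced this task to linear programming in finite dimensions.

Ghate [3] carried their approach over to CILPs with the weighted absolute sum metric. His algorithm solves larger and larger truncations of the inverse problem. He proved that the optimal values converge and that accumulation points of the optimal solutions are optimal. Later work treated infinite networks [13] and semi-infinite programs [4]; see Chan et al. [2] for a survey. We are not aware of a convergence rate, or of a lower bound, for the algorithm in [3]. Our goal is to determine how much its convergence theorem can be strengthened.

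Truncations of forward problems were studied by Grinold [7], and error bounds for other infinite linear programs appear in [8, 12]. In control theory, geometric convergence of finite-horizon approximations is known under contraction conditions [10, 11, 14]. Our a priori upper bound is of that familiar kind. The new contributions are an inequality that links the values at all horizons, its converse, and the lower bounds. The inequality comes from averaging solutions of different finite-horizon problems, a device also used in online optimization [9]. The question of which convergence curves occur follows the work of Greenbaum et al. [6] on the GMRES method.

We describe a staircase inverse problem by two sequences. The number $W_n$ bounds the loss in stage $n$. The number $1-\beta_n$ is a fraction of any $n$-stage solution that can be joined to a fixed feasible solution. We prove that the attainable value sequences are exactly those satisfying one scalar recursion of inequalities. It follows that the worst-case error at horizon $N$ equals
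$$\sum_{n\ge1}W_n\prod_{i=n}^N\beta_i,$$
and that no method using only $N$ stages of data can guarantee less than half of this. If all $W_n$ are positive, a coordinate of the optimal solutions can follow any sequence in $[0,1]$.

We then turn to the inverse MDP of [3], with discount factor $\lambda$ and prescribed total weight in each period. For $\lambda\ge1/2$, three-state examples match our necessary condition within a factor of two. The constant in the resulting error bound is optimal as $\lambda\to1$. We also consider general interval bounds on the costs, which the framework of [3] permits. There, four-state examples show that discounting alone gives no rate, and that the worst-case rate depends on how far inside the intervals an inverse feasible cost lies. Complete proofs follow the references.

## 2 Review of inverse optimization in CILPs

We recall the setting of [3]. Let $A=(a_{ij})$ be a doubly infinite matrix with finitely many non-zero entries in each row and column. Let $b$ be a sequence, and let $Z$ be a sequence space of costs. The space $X$ consists of all $x$ for which $\sum_j c_jx_j$ converges for every $c\in Z$. The space $Y$ consists of all $y$ for which $\sum_i b_iy_i$ converges and $\sum_{i,j}|a_{ij}x_jy_i|<\infty$ for every $x\in X$. The forward problem with costs $d\in Z$ is
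$$(P_d)\qquad \inf\Big\{\sum_j d_jx_j:\ Ax=b,\ x\ge0,\ x\in X\Big\}.$$

We are given a feasible $x^*$, costs $c^*\in Z$, and bounds $l,u\in Z$. We are also given weights $w\ge0$ with $\sum_j|w_jz_j|<\infty$ for all $z\in Z$. A cost $d$ is *inverse feasible* if $x^*$ is optimal to $(P_d)$. Duality leads to the following problem over $(y,d)\in Y\times Z$:
$$(\mathrm{INV})\qquad R\triangleq\inf\ \sum_j w_j|c_j^*-d_j| \tag{1}$$
$$\sum_i a_{ij}y_i\le d_j,\quad\text{with equality if }x_j^*>0,\qquad j=1,2,\ldots, \tag{2}$$
$$l_j\le d_j\le u_j,\qquad j=1,2,\ldots. \tag{3}$$

Partition the rows into consecutive finite blocks $I_1,I_2,\ldots$, and the columns into consecutive finite blocks $J_1,J_2,\ldots$. We call these *stages*. We assume a *staircase* structure: columns in $J_n$ meet only rows in $I_{n-1}\cup I_n$, where $I_0=\emptyset$. Since rows have finite support, this can always be arranged by passing to a subsequence of the truncations in [3].

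The truncation $(\mathrm{INV}^N)$ keeps the variables, constraints and objective terms of the first $N$ stages. Its feasible region is $\mathcal F_N$ and its value is $R_N$. We put $R_0=0$. As in the MDP application of [3], bounds on the variables $y_i$ that are valid for (INV) may be added to the truncations. Assumption 3.2 and condition C7 of [3] are as follows.

**H1.** For every $d\in Z$, some increasing sequence of finite truncations of $(P_d)$ has primal and dual optimal solutions that converge coordinatewise to a point of $X\times Y$.

**H2.** Every $\mathcal F_N$ is non-empty. There are $\gamma\in Y$ and $\delta\in Z$ such that $|y_i|\le\gamma_i$ and $|d_j|\le\delta_j$ on every $\mathcal F_N$.

An *instance* is a staircase problem that satisfies H1 and H2.

**Theorem 2.1. Convergence:** *(Ghate [3], Corollary 4.5 and Theorem 4.6) Every instance has an optimal solution, and $R_N\to R$. Every sequence of optimal solutions to the truncations has an accumulation point in the product topology, and each such point is optimal to (INV).*

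## 3 Classes of inverse problems

Write $y_{[n]}$ and $d_{[n]}$ for the blocks of $y$ and $d$ in stage $n$. Let $K_n$ be the polyhedron of triples $(y_{[n-1]},y_{[n]},d_{[n]})$ that satisfy (2)–(3) for $j\in J_n$, together with any added bounds on $y_{[n]}$. Thus $\mathcal F_N$ is defined by membership in $K_1,\ldots,K_N$.

Let $W=(W_n)$ be non-negative and summable, and let $\beta=(\beta_n)$ take values in $[0,1]$. An instance has *type* $(W,\beta)$ if it satisfies two conditions.

**T1.** For every $n$, we have $\sum_{j\in J_n}w_j|c_j^*-d_j|\le W_n$ whenever $l\le d\le u$.

**T2.** There is a feasible solution $(\bar y,\bar d)$ of (INV) such that, for every $n$ and every $(y,d)\in\mathcal F_n$, some cost block $e$ satisfies
$$\big(\beta_n\bar y_{[n]}+(1-\beta_n)y_{[n]},\ \bar y_{[n+1]},\ e\big)\in K_{n+1}. \tag{4}$$

We call $(\bar y,\bar d)$ the *reference solution*. If $\beta_n=0$, every $n$-stage solution can rejoin it in one step. If $\beta_n=1$, condition (4) holds automatically. Since $c^*,l,u\in Z$, every instance has type $(W,1)$ for some summable $W$. Smaller values of $\beta_n$ follow from slack in the cost bounds.

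**Lemma 3.1.** *Let $(\bar y,\bar d)$ be feasible to (INV), and let $0\le\eta\le\Gamma$ with $\Gamma>0$. Suppose that, for all $j\in J_{n+1}$ and $(y,d)\in\mathcal F_n$,*
$$l_j+\eta\le\bar d_j\le u_j-\eta,\qquad \Big|\sum_{i\in I_n}a_{ij}(y_i-\bar y_i)\Big|\le\Gamma .$$
*Then (4) holds with $\beta_n=1-\eta/\Gamma$.*

Our examples must satisfy H1 for every cost vector. The next lemma guarantees this. Given non-empty finite sets $V_n$ of variables and $Q_n$ of inequalities, for $n\ge1$, consider
$$\min\ \sum_i w_iv_i\quad\text{subject to}\quad \sum_i g_{ki}v_i\le h_k\ \ (k\in\textstyle\bigcup_n Q_n),\qquad 0\le v_i\le1\ \ (i\in\bigcup_n V_n). \tag{5}$$

**Lemma 3.2.** *Suppose that (5) is feasible, $w\ge0$ is summable, and $|g_{ki}|,|h_k|\le1$. Suppose also that each inequality in $Q_n$ involves at most three variables, all from $V_{n-1}\cup V_n$. Then there is an instance with $Z=\ell_\infty$ whose inverse problem coincides with (5), stage by stage. Each $v_i$ is a cost with original value zero and weight $w_i$. All other costs are fixed at their original values, and each dual variable equals either a $v_i$ or zero.*

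## 4 Attainable convergence curves

Fix $(W,\beta)$. Given a real sequence $r=(r_n)_{n\ge1}$, put $r_0=0$ and $\Delta_n\triangleq r_n-r_{n-1}$, and define
$$G_1\triangleq W_1,\qquad G_{n+1}\triangleq W_{n+1}+\beta_n(G_n-\Delta_n). \tag{6}$$
We call $r$ *$(W,\beta)$-admissible* if
$$0\le\Delta_n\le G_n,\qquad n=1,2,\ldots. \tag{7}$$
One can read $G_n$ as a budget for increases in value. Stage $n$ adds $W_n$ and spends $\Delta_n$, and a fraction $\beta_n$ of the remainder is carried forward.

**Lemma 4.1.** *Consider an instance of type $(W,\beta)$, and compute $G_n$ from $r_n=R_n$. For every $n$, some point of $\mathcal F_n$ has last dual block $\bar y_{[n]}$ and objective value at most $R_{n-1}+G_n$.*

For the converse, let $r$ be admissible. Put $\alpha_n\triangleq\Delta_n/G_n\in[0,1]$, with $\alpha_n=0$ if $G_n=0$. Consider the inequalities
$$t_n\ge\alpha_n\quad(n\ge1),\qquad t_{n-1}\ge\alpha_{n-1}+(1-\alpha_{n-1})\beta_{n-1}t_n\quad(n\ge2). \tag{8}$$

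**Lemma 4.2.** *The inequalities (8) with $n\le N$ have a coordinatewise least solution $t^N$. It lies in $[0,1]^N$ and satisfies $\sum_{n\le N}W_nt_n^N=r_N$.*

**Theorem 4.3. Attainable values:** *There is an instance of type $(W,\beta)$ with $R_n=r_n$ for all $n$ if and only if $r$ is $(W,\beta)$-admissible.*

The proof of necessity maintains a running average of the optimal solutions of all truncations solved so far. This average can always be continued by the reference solution. It therefore supplies an inverse feasible cost at every step, which a truncated solution alone need not do. For sufficiency, Lemma 3.2 turns (8) into an instance.

Define, with empty products equal to one,
$$E_N\triangleq\sum_{n=1}^\infty W_n\prod_{i=n}^N\beta_i .$$

**Corollary 4.4. Exact error bounds:** *Every instance of type $(W,\beta)$ satisfies*
$$0\le R-R_N\le\beta_N(G_N-\Delta_N)+\sum_{n>N}W_n\le E_N. \tag{9}$$
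*For every attainable list $R_1,\ldots,R_N$, some instance of this type with those values attains the first upper bound. The largest value of $R-R_N$ over the type is $E_N$. Among all estimates of $R$ based on $(W,\beta)$ and the data of the first $N$ stages, the smallest worst-case error is $E_N/2$.*

Thus the first upper bound in (9) is the best stopping criterion that uses only the type and the computed values. For solutions, there is no analogous restriction.

**Theorem 4.5. Attainable solutions:** *Suppose $W_n>0$ for all $n$, and let $(\tau_N)$ be any sequence in $[0,1]$. There is an instance of type $(W,\beta)$ with $w_1>0$ such that, for every $N$, all optimal solutions of $(\mathrm{INV}^N)$ have $d_1=\tau_N$.*

Hence the accumulation points in Theorem 2.1 cannot be replaced by limits, even if $\beta=0$ and however ties are broken. When the coordinate $d_1$ does converge, it may do so arbitrarily slowly.

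## 5 Application to non-stationary Markov decision processes

Consider an MDP with finitely many states and actions, transition probabilities $p_n(s'|s,a)$, and discount factor $0<\lambda<1$. We scale the costs so that $|c_n^*(s,a)|\le1$, and put $M\triangleq1/(1-\lambda)$. A deterministic Markovian policy $\pi$ is observed. The truncation in [3] minimizes $\sum_{n\le N}\sum_{s,a}w_n(s,a)|c_n^*(s,a)-d_n(s,a)|$ subject to
$$y_n(s)-\lambda\sum_{s'}p_n(s'|s,a)y_{n+1}(s')\le d_n(s,a),\quad\text{with equality if }a=\pi_n(s),\qquad n\le N, \tag{10}$$
$$|d_n(s,a)|\le1\quad(n\le N),\qquad |y_n(s)|\le M\quad(n\le N+1). \tag{11}$$
Conditions H1 and H2 hold for this model [3]. Stage $n$ consists of the costs $d_n$ and the dual block $y_{n+1}$, with $y_1$ included in the first stage.

We fix $\lambda$ and the summable *period weights* $\omega_n\triangleq\sum_{s,a}w_n(s,a)$. Worst cases below range over all MDPs and all divisions of $\omega_n$ among state-action pairs. Put
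$$\kappa\triangleq\min\{1,\lambda M\},\qquad \Phi_N\triangleq\sum_{n\le N}\omega_n\lambda^{N+1-n}+\sum_{n>N}\omega_n .$$
Note that $\kappa=1$ when $\lambda\ge1/2$.

**Theorem 5.1. Attainable values in MDPs:**

1. *The values $R_n$ of every inverse MDP are non-decreasing and satisfy*
$$\sum_{n\le N}\lambda^{-n}(R_n-R_{n-1})\le2\sum_{n\le N}\lambda^{-n}\omega_n,\qquad N=1,2,\ldots. \tag{12}$$
2. *Every non-decreasing sequence with $R_0=0$ that satisfies (12) with $\kappa$ in place of $2$ is the value sequence of an inverse MDP with three states and two actions.*
3. *The worst-case value of $R-R_N$ lies between $\kappa\Phi_N$ and $2\Phi_N$. Every estimate of $R$ from the first $N$ periods has worst-case error at least $\kappa\Phi_N/2$.*

For $\omega_n=\rho^n$ with $0<\rho<1$, the worst-case error therefore has order $\lambda^N$, $N\lambda^N$ or $\rho^N$, according as $\rho<\lambda$, $\rho=\lambda$ or $\rho>\lambda$. In the first regime, no single MDP attains this order along an infinite sequence of horizons.

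**Corollary 5.2.** *Suppose $\omega_1>0$ and $\sum_n\lambda^{-n}\omega_n<\infty$. A non-negative, non-increasing sequence $(\varepsilon_N)_{N\ge1}$ is a positive multiple of the error sequence $(R-R_N)$ of some inverse MDP if and only if $\sum_N\lambda^{-N}\varepsilon_N<\infty$.*

The zero cost is always inverse feasible, and it loses at most $\omega_n$ in period $n$. One might therefore expect the factor two in Theorem 5.1 to be removable. It is not.

**Proposition 5.3.** *For every $\varepsilon>0$ and all $\lambda$ sufficiently close to one, there are an inverse MDP, weights and a horizon $N$ with $R-R_N\ge(2-\varepsilon)\Phi_N>0$.*

Finally, replace the cost bounds in (11) by $l_n(s,a)\le d_n(s,a)\le u_n(s,a)$, where $-1\le l\le c^*\le u\le1$. Such bounds express prior knowledge, for example the sign of a cost. We say that the problem has *margins* $\eta_n\ge0$ if some inverse feasible $\bar d$ satisfies
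$$l_n(s,a)+\eta_n\le\bar d_n(s,a)\le u_n(s,a)-\eta_n\qquad\text{for all }n,s,a.$$

**Theorem 5.4. General cost bounds:**

1. *Every inverse MDP with margins $(\eta_n)$ satisfies*
$$R-R_N\le2\sum_{n\le N}\omega_n\exp\Big(-\frac{1-\lambda}{2}\sum_{i=n+1}^{N+1}\eta_i\Big)+2\sum_{n>N}\omega_n .$$
2. *Suppose $\lambda/16\ge\eta_1\ge\eta_2\ge\cdots\ge0$ and $N\ge2$. There are two four-state, two-action inverse MDPs with these margins that agree in the first $N$ periods. One has $R=0$. The other has $R_N=0$ and*
$$R\ge\frac18\sum_{n=2}^N\omega_n\exp\Big(-\frac{8(1-\lambda)}{\lambda^2}\sum_{i=n-1}^{N-1}\eta_i\Big).$$
3. *Let $1/4=\varepsilon_1=\varepsilon_2\ge\varepsilon_3\ge\cdots$ tend to zero. There is a feasible four-state, two-action inverse MDP, with stationary transition probabilities and a single non-zero weight equal to one, such that $R-R_N\ge\varepsilon_N$ for all $N$.*

Suppose the margins are as in part 2 and $\omega_n>0$ for some $n\ge2$. Then the worst-case error tends to zero if and only if $\sum_n\eta_n=\infty$.

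For a quantitative example, take $\lambda\ge1/2$, a constant margin $0<\eta\le1/32$, and unit weight concentrated in period two. The horizon needed for accuracy $\varepsilon\le1/256$ is then
$$\Theta\Big(\frac{\log(1/\varepsilon)}{\eta(1-\lambda)}\Big),$$
with absolute constants. This holds both for Ghate's algorithm and for the best possible estimate. By comparison, truncating the forward MDP changes its first-period costs-to-go by at most $\lambda^NM$, whatever the margins are.

## Supplementary material: proofs

### Proof of Lemma 3.1

For $j\in J_{n+1}$, take
$$e_j=\bar d_j+(1-\beta_n)\sum_{i\in I_n}a_{ij}(y_i-\bar y_i).$$
Relative to the reference solution, both sides of (2) change by the same amount. Also $|e_j-\bar d_j|\le\eta$, so (3) holds. ∎

### Proof of Lemma 3.2

Choose positive summable numbers $\mu_i$ and $\mu_k$, one for each variable and each inequality. Put $b_i=\mu_i+\sum_k|g_{ki}|\mu_k$. The forward problem has non-negative variables $x_i,z_k,s_k$ and constraints
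$$x_i+\sum_kg_{ki}z_k=b_i,\qquad z_k+s_k=\mu_k .$$
Stage $n$ contains the rows and columns indexed by $V_n\cup Q_n$, so the matrix is a staircase. The right-hand side is summable and the absolute column sums are at most four. With $Z=\ell_\infty$, we thus have $X=\ell_1$ and $Y\supseteq\ell_\infty$.

The observed solution is $x_i=b_i$, $z_k=0$, $s_k=\mu_k$. Give $x_i$ original cost zero, cost interval $[0,1]$ and weight $w_i$. Fix the cost of $z_k$ at $h_k$ and that of $s_k$ at zero, with zero weights. Write $v_i$ for the new cost of $x_i$. Then (2) reads
$$y_i=v_i,\qquad y_k=0,\qquad \sum_ig_{ki}y_i+y_k\le h_k .$$
This is (5), and H2 follows.

To verify H1, take any $d\in\ell_\infty$ and keep the first $N$ stages of $(P_d)$. Put
$$\rho_k=d(z_k)-d(s_k)-\sum_ig_{ki}d(x_i).$$
Set $z_k=\mu_k$ if $\rho_k<0$, and $z_k=0$ otherwise. The equations determine $s_k\ge0$ and $x_i\in[\mu_i,2b_i]$. The dual solution
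$$y_i=d(x_i),\qquad y_k=d(s_k)+\min\{0,\rho_k\}$$
is feasible and complementary to this primal solution, so both are optimal. Each coordinate is eventually independent of $N$, and the limit lies in $\ell_1\times\ell_\infty$. ∎

### Proof of Lemma 4.1

For $n=1$, the truncation of the reference solution has value at most $W_1=G_1$.

Suppose $(y,d)\in\mathcal F_n$ has the stated properties. Let $(\hat y,\hat d)$ be optimal to $(\mathrm{INV}^n)$. The point $\beta_n(y,d)+(1-\beta_n)(\hat y,\hat d)$ lies in $\mathcal F_n$, and its last dual block is $\beta_n\bar y_{[n]}+(1-\beta_n)\hat y_{[n]}$. By T2, it extends to a point of $\mathcal F_{n+1}$ with last dual block $\bar y_{[n+1]}$. By convexity and T1, the value of this extension is at most
$$\beta_n(R_{n-1}+G_n)+(1-\beta_n)R_n+W_{n+1}=R_n+G_{n+1}.\qquad∎$$

### Proof of Lemma 4.2

Define $t_N^N=\alpha_N$, and $t_n^N=\alpha_n+(1-\alpha_n)\beta_nt_{n+1}^N$ for $n<N$. Backward induction shows that $t_n^N\in[\alpha_n,1]$ and that every solution of (8) dominates $t^N$. Explicitly,
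$$t_n^N=\sum_{k=n}^N\alpha_k\prod_{i=n}^{k-1}\beta_i(1-\alpha_i).$$
Passing from horizon $N-1$ to horizon $N$ therefore increases $\sum_nW_nt_n^N$ by $\alpha_NG_N'$, where
$$G_N'\triangleq\sum_{n\le N}W_n\prod_{i=n}^{N-1}\beta_i(1-\alpha_i).$$
We have $G_1'=W_1$ and $G_{N+1}'=W_{N+1}+\beta_N(1-\alpha_N)G_N'$. Since $\alpha_NG_N=\Delta_N$, comparison with (6) gives $G'=G$. The increase is thus $\Delta_N$, and summing proves the claim. ∎

### Proof of Theorem 4.3

For any instance, a point of $\mathcal F_n$ restricts to a point of $\mathcal F_{n-1}$, and objective terms are non-negative. Hence $R_{n-1}\le R_n$. Lemma 4.1 gives $R_n\le R_{n-1}+G_n$. This proves (7).

Conversely, let $r$ be admissible. Apply Lemma 3.2 with one variable $t_n\in[0,1]$ of weight $W_n$ in stage $n$, and with the inequalities (8). The sequence $\bar t\equiv1$ is feasible, and T1 holds. On $\mathcal F_n$ we have $t_n\ge\alpha_n$, so
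$$\beta_n+(1-\beta_n)t_n\ge\alpha_n+(1-\alpha_n)\beta_n .$$
This is T2 with reference solution $\bar t$. Lemma 4.2 gives $R_N=r_N$ for every $N$. ∎

### Proof of Corollary 4.4

Take the point of $\mathcal F_{N+1}$ supplied by Lemma 4.1, and append the later stages of the reference solution. The result is feasible to (INV). Hence
$$R\le R_N+G_{N+1}+\sum_{n>N+1}W_n,$$
which is the first upper bound in (9). Unrolling (6) gives
$$G_N-\Delta_N=\sum_{n\le N}(W_n-\Delta_n)\prod_{i=n}^{N-1}\beta_i . \tag{13}$$
The second upper bound follows, with equality when $\Delta_1=\cdots=\Delta_N=0$.

An attainable list $R_1,\ldots,R_N$ has the following two admissible continuations.

- Set $\Delta_n=0$ for $n>N$. The limit is $R_N$.
- Set $\Delta_n=G_n$ for $n>N$. Then $G_n=W_n$ for $n>N+1$, and the limit attains the first upper bound.

Theorem 4.3 realizes both continuations, and Theorem 2.1 identifies each limit with $R$. The two constructed instances share $\alpha_1,\ldots,\alpha_N$, and hence all data in the first $N$ stages.

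For the zero list, their values are $0$ and $E_N$. Any common estimate therefore errs by at least $E_N/2$ on one of them. By (9), the estimate $R_N+E_N/2$ never errs by more. ∎

### Proof of Theorem 4.5

Put $m_n=\min\{W_n,W_{n+1}\}/3$. We apply Lemma 3.2 to the following system.

- Every stage $n$ has variables $t_n,v_n$ with $v_n\ge|t_n-\tau_n|$. The weight of $v_n$ is $m_n$.
- Stage one also has a variable $t'$ with $t_1+t'\ge1$. Both $t_1$ and $t'$ have weight $m_1$.
- Every stage $n\ge2$ also has variables $e_n,v_n'$ with $e_n\ge|t_n-t_{n-1}|$ and $v_{n-1}+v_n'\ge1$. The weights of $t_n,e_n,v_n'$ are $0,m_n,m_{n-1}$, respectively.

Each absolute value stands for two linear inequalities. The weights in stage $n$ total at most $W_n$, so T1 holds. Setting all variables of a stage to one satisfies its inequalities, whatever values in $[0,1]$ the preceding stage takes. Hence T2 holds for every $\beta$, with the all-ones reference solution.

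The objective of $(\mathrm{INV}^N)$ is
$$m_1(t_1+t')+\sum_{n<N}m_n(v_n+v_{n+1}')+m_Nv_N+\sum_{n=2}^Nm_ne_n\ \ge\ m_1+\sum_{n<N}m_n .$$
Equality is attained by taking all $t_n=\tau_N$, $t'=1-\tau_N$, $v_n=1$ for $n<N$, and all remaining variables zero. Every optimal solution therefore has $v_N=e_2=\cdots=e_N=0$, which forces $t_1=\tau_N$. Number the columns so that $d_1=t_1$. ∎

In the MDP examples below, a state described with only one action has two identical actions. Any weight at such a state is placed on the observed copy.

### Proof of Theorem 5.1

*Part 1.* Condition T1 holds with $W=2\omega$. Apply Lemma 3.1 with $(\bar y,\bar d)=(0,0)$, $\eta=1$ and $\Gamma=M$. It gives T2 with $\beta_n=\lambda$. For this $\beta$, identity (13) shows that $\Delta_N\le G_N$ is equivalent to
$$\sum_{n\le N}\lambda^{-n}\Delta_n\le\sum_{n\le N}\lambda^{-n}W_n .$$
Part 1 now follows from Theorem 4.3.

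*Part 2.* The given sequence $r$ is $(\kappa\omega,\lambda)$-admissible. Define $\alpha_n$ as in Section 4, and put $\sigma=\kappa/(\lambda M)\le1$. The states are $H,L,O$, with the following data in period $n$.

| State and action | $c^*$ | Weight | Transition |
|---|---|---|---|
| $H$ | $1$ | $0$ | to $O$ with probability $\alpha_n$, else stay |
| $L$ | $-1$ | $0$ | to $O$ with probability $\alpha_n$, else stay |
| $O$, action 1 (observed) | $\kappa$ | $\omega_n/2$ | to $L$ with probability $\sigma(1-\alpha_n)$, else stay |
| $O$, action 2 | $-\kappa$ | $\omega_n/2$ | to $H$ with probability $\sigma(1-\alpha_n)$, else stay |

Take a feasible solution of truncation $N$. Put $D_n=y_n(H)-y_n(L)$ and
$$t_n=1-(1-\alpha_n)\frac{D_{n+1}}{2M},\qquad n\le N .$$
Since $D_{n+1}\le2M$, we have $t_n\ge\alpha_n$. The equalities at $H$ and $L$ give
$$D_n\le2+\lambda(1-\alpha_n)D_{n+1}=2M(1-\lambda t_n).$$
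Hence $t_{n-1}\ge\alpha_{n-1}+(1-\alpha_{n-1})\lambda t_n$ for $2\le n\le N$. Thus (8) holds, and $t\ge t^N$.

The two constraints at $O$ give
$$d_n(O,1)-d_n(O,2)\le\lambda\sigma(1-\alpha_n)D_{n+1}=2\kappa(1-t_n).$$
The original costs of these actions differ by $2\kappa$, so the loss in period $n$ is at least $\kappa\omega_nt_n$. Lemma 4.2 yields $R_N\ge r_N$.

For equality, keep the original costs at $H$ and $L$, and set
$$d_n(O,1)=-d_n(O,2)=\kappa(1-t_n^N).$$
Let $y_{N+1}$ take the values $M,-M,0$ at $H,L,O$, and compute $y$ backward from the equalities in (10). Then $|y|\le M$ and $t=t^N$. All constraints hold, and the loss is $r_N$.

*Part 3.* The upper bound is (9) for type $(2\omega,\lambda)$. Apply the construction in part 2 to the two continuations of the zero list in the proof of Corollary 4.4. The resulting MDPs agree in the first $N$ periods and have $R_N=0$. Their values $R$ are $0$ and $\kappa\Phi_N$. ∎

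### Proof of Corollary 5.2

Since $R-R_N=\sum_{n>N}\Delta_n$, inequality (12) gives
$$\sum_{N\ge1}\lambda^{-N}(R-R_N)\le\lambda M\sum_n\lambda^{-n}\Delta_n\le2\lambda M\sum_n\lambda^{-n}\omega_n<\infty .$$

Conversely, choose $\zeta>0$ with $\zeta\sum_N\lambda^{-N}\varepsilon_N\le\kappa\omega_1$. Put $\Delta_1=0$ and $\Delta_n=\zeta(\varepsilon_{n-1}-\varepsilon_n)$ for $n\ge2$. Then $\sum_n\lambda^{-n}\Delta_n\le\kappa\lambda^{-1}\omega_1$. Part 2 of Theorem 5.1 gives an MDP with $R-R_N=\zeta\varepsilon_N$. ∎

### Proof of Proposition 5.3

Fix $k\ge2$, and take $\lambda$ so close to one that $\sigma\triangleq(1-\lambda^k)/\lambda\le1$. Put $n_0=\lceil k/\sigma\rceil$, and choose $N$ with $m\triangleq N+1-k\ge n_0$.

The states are $L,0,1,\ldots,k$. In periods $n\le N$, the data are as follows.

- States $0$ and $L$ are absorbing, with costs $1$ and $-1$, respectively.
- Each state $j\ge1$ has a *descending* action that leads to $j-1$, with cost $-1$ and weight $\lambda^n$.
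- At state $k$, the observed action is a second action with cost $1$ and weight $\lambda^n$. It leads to $L$ with probability $\sigma$ and to $0$ otherwise.
- The action at $0$ has weight $k\lambda^n$ if $n\le n_0$. All remaining weights are zero.

After period $N$, every action leads to $0$, and all original costs and weights are zero. Thus
$$\Phi_N=\big((k+1)N+kn_0\big)\lambda^{N+1}.$$
The time-independent values $y(L)=-M$ and $y(j)=(2\lambda^j-1)M$ satisfy every constraint in (10) with equality when $d=c^*$. Hence $R_N=0$.

Now take any feasible solution of the infinite problem. Put
$$A_n=\lambda^n\big(M-y_n(0)\big),\qquad B_n=\lambda^n\big(M+y_n(L)\big).$$
For $n\le N$,
$$A_n-A_{n+1}=\lambda^n(1-d_n(0))\ge0,\qquad B_n-B_{n+1}=\lambda^n(1+d_n(L))\ge0 .$$
In period $N+1$, states $0$ and $L$ have the same successor. Therefore $y_{N+1}(0)-y_{N+1}(L)\le2$, and
$$A_{N+1}+B_{N+1}\ge2M\lambda^{N+2}. \tag{14}$$

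For $n\le m$, compare the observed action at state $k$ in period $n$ with the descending path that starts there. Let $f$ be the new cost of the observed action, and let $f_0,\ldots,f_{k-1}$ be the new costs along the path. By (10),
$$f+\lambda\big(\sigma y_{n+1}(L)+(1-\sigma)y_{n+1}(0)\big)\le\sum_{i<k}\lambda^if_i+\lambda^ky_{n+k}(0).$$
The loss on these $k+1$ actions is
$$\ell_n=\lambda^n(1-f)+\sum_{i<k}\lambda^{n+i}(1+f_i).$$
The comparison holds with equality for $c^*$ and the time-independent values above. Subtracting that equality and multiplying by $\lambda^n$ gives
$$\ell_n\ge\sigma(A_{n+1}+B_{n+1})-(A_{n+1}-A_{n+k}). \tag{15}$$

We sum (15) over $n\le m$. Each decrement $A_i-A_{i+1}$ occurs in at most $k$ of the subtracted terms, so those terms total at most $k(A_1-A_{N+1})$. Monotonicity and $\sigma n_0\ge k$ give
$$\sum_{n\le m}\sigma(A_{n+1}+B_{n+1})\ge\sigma m(A_{N+1}+B_{N+1})+k(A_{n_0+1}-A_{N+1}).$$
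The losses $\ell_n$ involve disjoint sets of cost coordinates. The additional loss at state $0$ is $k(A_1-A_{n_0+1})$. When we add these contributions, the multiples of $k$ cancel. By (14),
$$R\ge2\sigma mM\lambda^{N+2}=2m(1+\lambda+\cdots+\lambda^{k-1})\lambda^{N+1}.$$
Consequently,
$$\frac{R-R_N}{\Phi_N}\ge\frac{2(N+1-k)(1+\lambda+\cdots+\lambda^{k-1})}{(k+1)N+kn_0}.$$
The right side exceeds $2-\varepsilon$ if we take $k$ large, then $\lambda$ close to one, and then $N$ large. ∎

### Proof of Theorem 5.4

*Part 1.* Let $\bar y$ be the optimal costs-to-go under $\bar d$. Then $(\bar y,\bar d)$ is feasible and $|\bar y|\le M$. Lemma 3.1 with $\Gamma=2M$ gives type $(2\omega,\beta)$, where $\beta_n=1-(1-\lambda)\eta_{n+1}/2$. Apply (9) and the inequality $1-x\le e^{-x}$.

*Construction for parts 2 and 3.* Let $(\eta_n)$ be as in part 2, and let $\nu_n\in[0,1/4]$. Put
$$\theta_n=\lambda+\frac{8(1-\lambda)\eta_n}{\lambda}\in\Big[\lambda,\frac{1+\lambda}{2}\Big].$$
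The data in period $n$ are as follows.

| State and action | Cost interval | $c^*$ | $\bar d$ | Transition |
|---|---|---|---|---|
| $0$ | $[-1,0]$ | $0$ | $-\eta_n$ | stay |
| $1$ | $[\nu_n,1]$ | $\nu_n$ | $1/2$ | stay |
| $2$ | $[0,1]$ | $0$ | $\eta_n$ | to $1$ |
| $3$, observed | $[0,1]$ | $0$ | $\eta_n$ | to $2$ |
| $3$, other | $[-1,0]$ | $0$ | $-\eta_n$ | to $1$ with probability $\theta_n$, else to $0$ |

The whole weight $\omega_n$ is placed at state $1$.

We first verify the margins. The cost $\bar d_n$ lies at least $\eta_n$ inside each interval. Its costs-to-go satisfy
$$\bar y_{n+1}(1)=M/2,\qquad \bar y_{n+1}(0)\ge-\eta_nM,\qquad \bar y_{n+1}(2)\le\eta_n+\lambda M/2 .$$
Also $(1-\theta_n)M\le1$. At state $3$, the cost-to-go of the other action therefore exceeds that of the observed action by at least
$$-2\eta_n+\lambda\big((\theta_n-\lambda)M/2-2\eta_n\big)=2(1-\lambda)\eta_n\ge0 .$$
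Thus $\bar d$ is inverse feasible.

Next take any feasible solution of the infinite problem, and write $\xi_n=y_n(1)$. The cost bounds give $\xi_n\ge0$, $y_n(0)\le0$ and $y_n(2)\ge\lambda\xi_{n+1}$. For $n\ge2$, the constraints at state $3$ in period $n-1$ give $y_n(2)\le\theta_{n-1}\xi_n$. Hence
$$\xi_n\ge\frac{\lambda}{\theta_{n-1}}\,\xi_{n+1},\qquad d_n(1)=\xi_n-\lambda\xi_{n+1}\ge(1-\theta_{n-1})\xi_n,\qquad n\ge2. \tag{16}$$

*Part 2.* If $\nu\equiv0$, then $(y,d)=(0,0)$ is feasible and $R=0$. For the second instance, take $\nu_n=0$ for $n\le N$ and $\nu_n=1/4$ afterward. It agrees with the first through period $N$, so $R_N=0$.

In its infinite problem, $\xi_{N+1}\ge M/4$. By (16) and $1-\theta_{n-1}\ge1/(2M)$, for $2\le n\le N$ we have
$$d_n(1)\ge\frac18\prod_{i=n-1}^{N-1}\frac{\lambda}{\theta_i}\ge\frac18\exp\Big(-\frac{8(1-\lambda)}{\lambda^2}\sum_{i=n-1}^{N-1}\eta_i\Big).$$
The original costs in these periods are zero. Multiplying by $\omega_n$ and summing proves the bound.

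*Part 3.* Take $\eta\equiv0$, so that $\theta_n=\lambda$ and the transitions are stationary. Put $\nu_n=1/4-\varepsilon_n$, and let $\omega_2=1$ be the only non-zero weight. Note that $c_2^*(1)=0$.

By (16), $\xi_2\ge\xi_n\ge\nu_nM$ for all $n\ge2$. Hence $\xi_2\ge M/4$ and $d_2(1)\ge1/4$, which gives $R\ge1/4$.

In truncation $N$, assign the constant cost $\nu_N$ to state $1$ and cost zero elsewhere. The time-independent values
$$y(0)=0,\qquad y(1)=\nu_NM,\qquad y(2)=\lambda\nu_NM,\qquad y(3)=\lambda^2\nu_NM$$
satisfy all constraints. Thus $R_N\le\nu_N$, and $R-R_N\ge\varepsilon_N$. ∎
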